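# Subexponential Algorithms for the Pickup and Delivery Problem with Time Windows When Routes Are Short or Pricing States Are Few

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the pickup and delivery problem with time windows (PDPTW) rest on a set partitioning formulation. With $n$ requests, an unlimited fleet and integer costs of $o(n)$ bits, we show that the PDPTW can be solved to optimality in time $2^{o(n)}$ in two cases. In the first, each route serves $o(\log n)$ requests. In the second, routes may have any length, but the non-elementary pricing problem has $n^{1+o(1)}$ states and direct travel times are positive. Both results come from a deterministic algorithm for general set partitioning, which is subexponential when columns have $o(\log n)$ nonzeros or when there are $n^{1+o(1)}$ columns. Previous subexponential algorithms reached $o(\sqrt{\log n})$ nonzeros and $n2^{o(\sqrt{\log n})}$ columns. A randomized variant improves on the base 2 with $n^{1+\theta}$ columns, for every fixed $\theta<1/3$. Subexponential time for logarithmic routes, even with capacity two, would settle an open case of set partitioning. The unrestricted PDPTW remains open.

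**Keywords.** Pickup and delivery, set partitioning, elementary shortest paths, subexponential algorithms.

## 1 Introduction

The *Pickup and Delivery Problem with Time Windows* (PDPTW) asks for a cheapest collection of vehicle routes serving $n$ transportation requests. One vehicle must collect each load and later deliver it, within given time windows and without exceeding its capacity. Once the feasible routes are known, what remains is a set partitioning problem with one row per request and one column per route.

The leading exact methods are built on this formulation. Dumas et al. (1991) generated its columns with a non-elementary shortest path problem. Ropke and Cordeau (2008) compared that pricing problem, called SP2, with its elementary counterpart SP1. A label of SP2 records a node, a time and the requests on board. A label of SP1 also records all requests started so far, which can make the number of labels exponentially larger. Ropke and Cordeau nevertheless found the two problems about equally hard, and they solved instances with 500 requests and tight windows. This raises a worst-case question: when routes are short, or when SP2 is small, how expensive must it be to serve every request exactly once?

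The classical answer is a factor $2^n$, from dynamic programming over subsets. With unrestricted loads there are $3^n$ states (Psaraftis, 1980). For columns with at most $k$ nonzeros, Koivisto (2009) obtained time $2^{(1-\Omega(1/k))n}$.

In 2026, algorithms of Anthropic and OpenAI refuted the Exponential Time Hypothesis. Koana et al. (2026) combined them with a container lemma and obtained two bounds for set covering. With sets of size at most $k\le\frac13\sqrt{\log n}$, the time is $2^{O(\epsilon\log(1/\epsilon)n)}$, where $\epsilon=k/\sqrt{\log n}$. With $m\le n^{1.1}$ sets of size at most $k\le\log n$, it is $(1+km/n)^{O(n/\sqrt{\log n})}$. Neither improves on $2^n$ when $k$ grows faster than $\sqrt{\log n}$ and $m/n$ is a fixed power of $n$. The traveling salesman problem is also subexponential (Wu et al., 2026), but it has no pairing or time constraints.

This paper makes four contributions. All assume integer costs, and the running times carry a factor polynomial in the largest cost.

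1. We solve set partitioning with $n^{1+\theta}$ columns in time $2^{O(n\sqrt\theta\log^2(1/\theta))}$, for $\log\log n/\log n\le\theta\le1/2$. For every fixed $\theta<1/3$, we also give a randomized algorithm with a base smaller than 2.
2. We solve set partitioning with any number of columns of size at most $\kappa\log n$ in time $2^{O(n\sqrt\kappa\log^3(1/\kappa))}$, for $\kappa$ in the same range. This covers the PDPTW with $\kappa\log n$ requests per route.
3. We bound the price of elementarity. If direct travel times are positive and a list of $n^{1+\theta}$ SP2 states is given, then SP1 and the PDPTW can both be solved in time $2^{O(n\theta^{1/3}\log^3(1/\theta))}$, with $\theta$ as in the first bound.
4. We show that pairing constraints with capacity two simulate general set partitioning with $n^{5/4}$ columns of logarithmic size. Subexponential time for logarithmic routes would therefore require progress on that problem.

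In particular, for every $\varepsilon>0$ there is $c>0$ such that time $O((1+\varepsilon)^n)$, times the polynomial factor, suffices for routes with $c\log n$ requests, for $n^{1+c}$ columns, or for $n^{1+c}$ states.

Several ingredients are borrowed. Exterior algebra is an established tool for enforcing disjointness (Brand et al., 2018). Reading an interpolation on the middle layers of a cube as a low-rank correction follows Alman and Williams (2017). The container lemma and its use on canonical solutions are due to Koana et al. (2026), and cutting paths into short sets follows Krauthgamer and Trabelsi (2019).

We do not invoke the algorithms of Anthropic and OpenAI, and we know them only through the statements quoted by Koana et al. and Wu et al. Their saving of $\sqrt{\log n}$ guided our construction, which may be a variant of theirs on very sparse instances. We claim no novelty there. For constant $k$, the bound of Koana et al. is slightly better than ours and needs only polynomial space. What is new is that our algorithm never pays for naming the column that covers a row.

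Section 2 fixes the notation. Section 3 transforms the constraint matrix, and Section 4 gives the set partitioning algorithms. Section 5 applies them to the PDPTW. Section 6 contains the reduction, and Section 7 concludes.

## 2 Mathematical Formulation

### 2.1 Notation

Request $i\in\{1,\ldots,n\}$ has a pickup node $i$, a delivery node $n+i$ and a nonnegative load. Nodes $0$ and $2n+1$ are the origin and destination depots. Node $i$ has a time window $[a_i,b_i]$. Arc $(i,j)$ has an integer cost $c_{ij}$ and a nonnegative travel time $t_{ij}$, which includes service. Travel times satisfy the triangle inequality. Vehicles are identical, have capacity $Q$, and are unlimited in number. A fixed cost per vehicle can be put on the arcs leaving node 0.

A feasible route goes from 0 to $2n+1$, repeats no node, and respects time windows, capacity, pairing and precedence. SP1 asks for a cheapest feasible route under arbitrary integer arc costs.

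Let $C\ge1$ bound the absolute values of the costs. The notation $O^*$ hides a factor polynomial in $C$ and in the input length. Logarithms are in base 2, $H$ is the binary entropy function, and
$$\lambda_n=\frac{\log\log n}{\log n}.$$
We assume throughout that $n$ is sufficiently large.

### 2.2 Set partitioning formulation

An instance has $n$ *rows* and a family of *columns*. Each column is a nonempty set $S$ of rows with an integer cost $c_S$. We seek a cheapest subfamily that partitions the rows. A pair $(S,i)$ with $i\in S$ is an *incidence*.

Adding $C|S|$ to each $c_S$ shifts all solutions equally, so we assume that costs are nonnegative. It suffices to compute the optimal value, since a solution can then be recovered by deleting columns one at a time.

To *fix* some pairwise disjoint columns, we pay their cost, delete every column that meets their rows, and give each of these rows a singleton column of cost zero.

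### 2.3 States of the non-elementary problem

A *state* is a triple $(i,\tau,O)$, consisting of a node, the start of service there, and the set of requests on board afterwards. The *source* is $(0,a_0,\emptyset)$. The extension rules of SP2 give an arc from $(i,\tau,O)$ to $(j,\tau',O')$ when $\tau'=\max\{a_j,\tau+t_{ij}\}\le b_j$ and one of the following holds:

- $j$ is the pickup of a request outside $O$, and $O'=O\cup\{j\}$ fits in the vehicle;
- $j$ is the delivery of a request in $O$, and $O'$ is $O$ without that request;
- $j=2n+1$ and $O=O'=\emptyset$.

The states at node $2n+1$ are merged into one *sink*. Feasible routes are exactly the source–sink paths that enter no pickup node twice.

A *state list* is any set of states containing all those visited by feasible routes. For example, the SP2 labeling algorithm produces one if it is run without dominance and merges identical states.

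## 3 Transforming the Constraint Matrix

Throughout this section the instance has at most $n^{1+\theta}$ columns, where $0<\theta\le1/2$. We place its rows and columns on a hypercube and show that, apart from a matrix of low rank, all incidences can be made short.

### 3.1 Removing large columns

Set $\mu=2n^{1+\theta}\log^2n$. An instance is *trimmed* if it has at most $\mu$ incidences and every column has at most $\log^2n$ rows.

**Lemma 1.** The instance reduces to $2^{O(n/\log n)}$ trimmed instances with $n$ rows.

**Proof.** A solution has at most $n/\log^2n$ columns with more than $\log^2n$ rows. Enumerate the possible choices of these columns, fix them, and delete the other large columns. □

### 3.2 Placing rows and columns

The *positions* are the $r=2^d\le n$ points of $\{0,1\}^d$, with Hamming distance and addition modulo 2.

Sort the rows of a trimmed instance by nonincreasing number of incidences, and deal them cyclically to the positions. The first $r$ rows are *heavy*. The other rows and their incidences are *light*. A light row has at most the average number of incidences of the rows dealt in the preceding round. Hence the light rows at any one position have at most $\mu/r$ incidences in total.

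Given positions for the columns, the *bundle* $(p,p')$ consists of the light incidences whose column is at $p$ and whose row is at $p'$. The placement is *balanced* if every bundle has at most $2\mu/r^2$ incidences.

**Lemma 2.** If $r^2\le n^{1+\theta-c}$ for a constant $c>0$, then independent uniform positions for the columns are balanced with probability $1-o(1)$. If $r^4\le n$, a balanced placement can be found in deterministic polynomial time.

**Proof.** The size $X_{pp'}$ of a bundle has mean at most $\mu/r^2$ and is a sum of independent terms in $[0,\log^2n]$. By the Chernoff bound, it exceeds $2\mu/r^2$ with probability at most $\exp(-\mu/(3r^2\log^2n))$. A union bound proves the first claim.

For the second claim, the sum $\sum_{p,p'}(X_{pp'}-\mathbb EX_{pp'})^2$ has expectation at most $\sum_S|S|^2\le\mu\log^2n$. Place the columns one at a time without increasing its conditional expectation. Every deviation is then at most $\sqrt\mu\log n\le\mu/r^2$. □

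### 3.3 Shortening the incidences

For $v\in\{0,1\}^d$, let $T_v$ be the $r\times r$ permutation matrix of the translation $p\mapsto p+v$. Let $\beta(w,\Delta)$ be the probability that a binomial variable with parameters $w$ and $1/2$ differs from $w/2$ by more than $\Delta/2$.

**Lemma 3.** Let $v$ have $w$ ones, and let $\Delta\ge0$ be an integer. There is a rational matrix $L_v$ whose entries vanish between positions at distance greater than $\Delta$, and which satisfies
$$\operatorname{rank}(T_v-L_v)\le\beta(w,\Delta)\,r.$$

**Proof.** Let $B=\frac12\sum_u(I-T_u)$, where $u$ ranges over the $w$ unit vectors whose sum is $v$. The vectors $\chi_y(p)=(-1)^{y\cdot p}$, for $y\in\{0,1\}^d$, form a basis. If $y$ and $v$ have $j$ ones in common, then
$$B\chi_y=j\chi_y,\qquad T_v\chi_y=(-1)^j\chi_y.$$
At most $\Delta+1$ integers satisfy $|j-w/2|\le\Delta/2$. Choose a polynomial $f$ of degree at most $\Delta$ with $f(j)=(-1)^j$ at these integers, and set $L_v=f(B)$.

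Each factor $B$ changes at most one coordinate, which proves the claim about the entries. The matrix $T_v-L_v$ annihilates all but a fraction $\beta(w,\Delta)$ of the basis, which proves the rank bound. □

Let $A$ be the matrix with $n$ rows that contains, for each incidence $(S,i)$, one copy of the unit vector $e_i$. We speak of the *vectors* of $A$ to avoid confusion with the columns of the instance. The vector for $(S,i)$ *belongs to* $S$. A row of a matrix of this shape is *local* if it vanishes on the vectors of every column at distance greater than $\Delta$ from that row.

**Proposition 1.** Consider a balanced placement, possibly after deleting some rows and columns. Suppose that the length $w$ of every light incidence satisfies $\beta(w,\Delta)\le\beta$. In polynomial time one can write $A=L+R$, where every row of $L$ is local and
$$\operatorname{rank}R\le r+2\beta\mu.$$

**Proof.** Put the vectors of the heavy incidences in $R$. They have rank at most $r$.

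Number the incidences within each bundle. The class $(v,\ell)$ consists of the $\ell$-th incidence, when it exists, of each bundle $(p,p+v)$. There are at most $2\mu/r$ nonempty classes. Within a class, at most one incidence starts at any position and at most one ends there.

Fix a class. Let $G$ map the coordinate of each of its incidences to the position of that incidence's column, and all other coordinates to zero. Let $F$ map a position $p'$ to $e_i$ if the class has an incidence whose row $i$ is at $p'$, and to zero otherwise. The contribution of the class to $A$ is
$$FT_vG=FL_vG+F(T_v-L_v)G.$$
Neither $F$ nor $G$ changes positions, so the first term has local rows. The second has rank at most $\beta r$. Summing over the classes completes the proof. □

## 4 Set Partitioning Algorithms

We use the exterior algebra whose generators $e_i$ correspond to the rows of a matrix. They satisfy $e_i\wedge e_j=-e_j\wedge e_i$, so elements of even degree commute. With $\nu$ rows, the *top coefficient* of an element is its coefficient of $e_1\wedge\cdots\wedge e_\nu$. For a product of $\nu$ vectors, this is their determinant.

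### 4.1 Instances with few columns

**Theorem 1.** Let $\lambda_n\le\theta\le1/2$. A set partitioning instance with $n$ rows and at most $n^{1+\theta}$ columns can be solved deterministically in time
$$O^*\!\left(2^{O(n\sqrt\theta\log^2(1/\theta))}\right).$$

**Proof.** We may assume that $\theta$ is below a small absolute constant, since otherwise the $O^*(2^n)$ dynamic program suffices. By Lemma 1, we may assume that the instance is trimmed.

*Step 1: parameters.* Set
$$s=\lceil\log(1/\theta)\rceil,\quad J=\left\lfloor\frac{\log n}{10s}\right\rfloor,\quad d=sJ,\quad \Delta=\left\lceil\sqrt{8\theta d\ln n}\right\rceil.$$
Then $(\log n)/20\le d\le(\log n)/10$ and $\Delta/d=O(\sqrt\theta)$. Lemma 2 gives a balanced placement. For all $w\le d$, Hoeffding's inequality gives
$$\beta(w,\Delta)\le2e^{-\Delta^2/(2d)}\le2n^{-4\theta}.$$
Since $n^\theta\ge\log n$, we have $\mu\le2n^{1+3\theta}$. Proposition 1 therefore gives $\operatorname{rank}R\le r+8n^{1-\theta}=O(n/\log n)$.

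*Step 2: a generating polynomial.* Let $\hat A=A\otimes I_2$, and define $\hat L$ and $\hat R$ likewise. There are now $2n$ rows, and $2|S|$ vectors belong to column $S$. Both copies of a row keep its position.

For any matrix $M$ of this shape, let $M_{\mathcal S}$ consist of the vectors belonging to a family $\mathcal S$ of columns. Each column contributes an even number of vectors, so the order of the columns does not affect the determinant. Define
$$\Psi(M)=\sum_{\mathcal S:\ \sum_{S\in\mathcal S}|S|=n}z^{c(\mathcal S)}\det M_{\mathcal S}.\tag{1}$$
This polynomial is linear in each row of $M$. It equals the top coefficient of
$$\prod_S\left(1+z^{c_S}\omega_S\right),\tag{2}$$
where $\omega_S$ is the exterior product of the vectors belonging to $S$.

We have $\det\hat A_{\mathcal S}=(\det A_{\mathcal S})^2$, which is 1 if $\mathcal S$ is a partition and 0 otherwise. Thus the lowest exponent of $z$ in $\Psi(\hat A)$ is the optimal value, and $\Psi(\hat A)=0$ means infeasibility.

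*Step 3: removing the low-rank term.* Factor $\hat R=UV$, where $V$ has $\rho=O(n/\log n)$ rows. Then
$$\hat A=\begin{pmatrix}I&U\end{pmatrix}\begin{pmatrix}\hat L\\V\end{pmatrix}.$$
Apply the Cauchy–Binet formula to each determinant in (1). Its coefficients are minors of $(I\ \ U)$ and do not depend on $\mathcal S$. Hence $\Psi(\hat A)$ is an explicit linear combination of $\binom{2n+\rho}{\rho}=2^{O(n\lambda_n)}$ polynomials $\Psi(M)$. Each $M$ consists of local rows from $\hat L$ and at most $\rho$ rows from $V$, which we call *global*. It remains to compute $\Psi(M)$ for one such matrix.

*Step 4: interpolation.* Divide the $d$ coordinates into $J$ groups of size $s$. Group $j$ partitions the positions into $2^s$ *$j$-cells*, according to their coordinates in that group.

Introduce a variable $x$. Take the entry of a local row $i$ in a vector belonging to $S$, and multiply it by $1-x/j$ for each $j\in\{1,\ldots,J\}$ such that $i$ and $S$ lie in different $j$-cells. Leave the global rows unchanged. Call the result $M(x)$, so that $M(0)=M$.

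By locality, a nonzero entry receives at most $\Delta$ factors. Hence $\Psi(M(x))$ has degree at most $2n\Delta$ in $x$. Put
$$h=\lfloor2n\Delta/J\rfloor=O(ns\sqrt\theta).$$
Since $J(h+1)>2n\Delta$, the Chinese remainder theorem recovers $\Psi(M(x))$ from its residues modulo $(x-j)^{h+1}$, for $j=1,\ldots,J$.

*Step 5: computing one residue.* Fix $j$. Write each local row of $M(x)$ as the sum of an *inner part*, supported on the columns in its own $j$-cell, and an *outer part*, supported on the other columns. The outer part is divisible by $x-j$.

For a set $X$ of local rows, let $M^X$ use the outer parts of the rows in $X$, the inner parts of the other local rows, and the global rows. The polynomial $\Psi(M^X)$ is divisible by $(x-j)^{|X|}$. Linearity in the rows gives
$$\Psi(M(x))\equiv\sum_{|X|\le h}\Psi(M^X)\pmod{(x-j)^{h+1}}.\tag{3}$$
This sum has $2^{O(n\sqrt\theta\log^2(1/\theta))}$ terms.

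Call the global rows and the rows in $X$ *shared*. Every other row of $M^X$ is *private* to its cell, because it vanishes on all columns outside that cell. There are at most $h+\rho$ shared rows, and each cell has at most $4n/2^s\le4\theta n$ private rows.

Evaluate (2) for $M^X$ one cell at a time. After finishing a cell, discard each monomial that lacks one of its private rows, since no later factor can supply that row. A stored monomial is then determined by a subset of the shared rows and a subset of the current cell's private rows. At most $2^{h+\rho+4\theta n}$ monomials are stored at any time.

All coefficients are polynomials in $x$ and $z$ of degree polynomial in $n$ and $C$, with rational coefficients of polynomial length. Multiplying the counts from Lemma 1 and Steps 3–5 gives the stated time. □

The sum (3) records which rows are assigned outside their cell, but not which columns they are assigned to. The number of columns therefore enters the exponent only through $\Delta$, where its logarithm appears under a square root.

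### 4.2 An explicit polynomial range

A more careful use of two cells improves on the base 2 for an explicit range of $\theta$.

**Theorem 2.** For every fixed $\theta<1/3$ there is $\varepsilon>0$ such that set partitioning with $n$ rows and at most $n^{1+\theta}$ columns can be solved in time $O^*((2-\varepsilon)^n)$ by a randomized algorithm with success probability at least $2/3$.

**Proof.** Assume that $\theta>0$ and that the instance is trimmed and feasible. The algorithm will only report costs of actual partitions. Choose constants $\alpha$ and $0<\eta<1/6$ with
$$2\theta<\alpha<\frac{1+\theta}{2},\qquad \alpha\left(\tfrac12-\eta\right)(1-H(3\eta))>\theta.$$
Set $d=\lfloor\alpha\log n\rfloor$ and $\Delta=\lfloor(\frac12-\eta)d\rfloor$, and place the columns at random. Call a column *distant* if it has an incidence longer than $(\frac12+\eta)d$.

Consider one optimal partition. With probability $1-o(1)$, all of the following hold:

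- The placement is balanced, by Lemma 2.
- The partition has at most $n/\log^3n$ distant columns, since their expected number is at most $ne^{-2\eta^2d}$.
- In each of the $2d$ half-cubes, its columns have total size within $n^{2/3}$ of $n/2$, by Chebyshev's inequality.

Enumerate the distant columns of the partition, in $2^{o(n)}$ ways, and pay their cost. Delete their rows, all columns meeting these rows, and all other distant columns. This removes at most $n/\log n$ rows.

For $w\le\Delta$ we have $\beta(w,\Delta)=0$. For $\Delta<w\le(\frac12+\eta)d$ we have $(w-\Delta)/2\le3\eta w$, and so
$$\beta(w,\Delta)\le2\cdot2^{-w(1-H(3\eta))}=n^{-\theta-\Omega(1)}.$$
Proposition 1 now gives a remainder of rank $n^{1-\Omega(1)}$.

Next enumerate, for every position $p$, the total size $\nu_p$ of the chosen columns at $p$. There are at most $(n+1)^r=2^{o(n)}$ choices. Keep those that sum to the number of remaining rows and give each half-cube a total within $2n/\log n$ of $n/2$.

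This time we do not double the rows. Order the columns by position, and draw independent uniform integers $y_S\in\{1,\ldots,100n\}$. Redefine $\Psi(M)$ as the sum of $z^{c(\mathcal S)}\prod_{S\in\mathcal S}y_S\cdot\det M_{\mathcal S}$ over the families with the prescribed sizes $\nu_p$. Distinct partitions contribute distinct monomials in $y$ to $\Psi(A)$. By the Schwartz–Zippel lemma, the coefficient of the optimal cost is nonzero with probability at least $0.99$ in the correct branch.

Let $\Omega_p$ be the part of degree $\nu_p$ in the ordered product of the factors $1+y_Sz^{c_S}\omega_S$ at position $p$. Then $\Psi(M)$ is the top coefficient of the product of the $\Omega_p$. These factors are homogeneous, so reordering them changes only a known sign.

Apply Steps 3 and 4 of the preceding proof with $s=1$ and $J=d$. There are $2^{o(n)}$ matrices $M$, each with $o(n)$ global rows. Residues modulo $(x-j)^{h+1}$ suffice, where $h=\lfloor n\Delta/d\rfloor\le(\frac12-\eta)n$.

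Fix a coordinate $j$. For $b=0,1$, let $\Omega^b$ be the product of the $\Omega_p$ over the half-cube $p_j=b$, formed from $M(x)$. The top coefficient is a sum over complementary pairs of monomials from $\Omega^0$ and $\Omega^1$. Let $g_b$ count the local rows from the opposite half-cube in the monomial taken from $\Omega^b$. The contribution of the pair is divisible by $(x-j)^{g_0+g_1}$, so we need only $g_0+g_1\le h$.

Each half-cube holds $n/2\pm o(n)$ local rows, and each $\Omega^b$ has degree $n/2\pm o(n)$. Hence $g_0-g_1=o(n)$, and we need only
$$g_b\le\left(\tfrac14-\tfrac\eta2\right)n+o(n).$$
Compute each $\Omega^b$ by multiplying by one vector at a time, keeping the prescribed degree after each position. Discard any monomial that exceeds this bound, since later factors cannot decrease $g_b$. The time is, up to a polynomial factor, the number of remaining monomials, which is at most
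$$2^{(1+H(1/2-\eta))n/2+o(n)}.$$
Since $H(\frac12-\eta)<1$, the theorem follows. □

### 4.3 Instances with short columns

We use the following result.

**Lemma 4** (Koana et al., 2026, Lemma 3.1). Let $\mathcal K$ be a family of subsets of a ground set $\mathcal U$ that is closed under taking subsets. Let $\ell$ be a positive integer and $b\ge1$. Suppose that $\mathcal K$ has fewer than $b^\ell$ members of size at most $\ell$, and that membership of such sets can be tested in time $\tau$. In time $\tau b^{2\ell}|\mathcal U|^{O(1)}$ one can list fewer than $b^\ell$ subsets of $\mathcal U$, each of size less than $2\ell b$, such that every member of $\mathcal K$ is contained in one of them.

**Theorem 3.** Let $\lambda_n\le\kappa\le1/2$. A set partitioning instance with $n$ rows, in which every column has at most $\kappa\log n$ rows, can be solved deterministically in time
$$O^*\!\left(2^{O(n\sqrt\kappa\log^3(1/\kappa))}\right).$$

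**Proof.** As before, assume that $\kappa$ is small. Number the columns $1,\ldots,m$, and give column $j$ the weight $2^{m+1}c_j+2^j$. Distinct families have distinct weights, and a lightest family is also cheapest.

Call a family of disjoint columns *canonical* if it is the lightest partition of its union. Every subfamily of a canonical family is canonical, since otherwise an exchange would lower the weight. If the instance is feasible, one optimal solution is canonical.

Set $k=\lfloor\kappa\log n\rfloor$, $\gamma=\sqrt\kappa$, $\ell=\lfloor\gamma n/k\rfloor$ and $b=(6/\gamma)^k$. Then $\gamma n/2\le k\ell\le\gamma n$. A canonical family is determined by its union, so the number with at most $\ell$ columns is at most
$$\left(\frac{en}{k\ell}\right)^{k\ell}\le\left(\frac{2e}{\gamma}\right)^{k\ell}<b^\ell.$$
Membership can be tested in time $O^*(2^{\gamma n})$ by dynamic programming over the subsets of the union.

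Lemma 4 lists subinstances in time $O^*(2^{O(\gamma n\log(1/\gamma))})$, and one of them contains an optimal solution. Each has fewer than $2\ell b\le n^{1+\theta}$ columns, where $\theta=\kappa\log(6/\gamma)$. Apply Theorem 1 to each. □

The same bound holds for set covering with sets of size at most $\kappa\log n$: add all nonempty subsets of the given sets and use unit costs.

## 5 Algorithms for the PDPTW

### 5.1 Short routes

**Corollary 1.** Let $\lambda_n\le\kappa\le1/2$. A cheapest PDPTW solution among those with at most $\kappa\log n$ requests per route can be found in time $O^*(2^{O(n\sqrt\kappa\log^3(1/\kappa))})$.

**Proof.** For each set of at most $\kappa\log n$ requests, try every order of its nodes and keep the cheapest feasible route. This takes time $O^*(2^{O(\log^2n)})$. Apply Theorem 3. □

Times and loads may be arbitrary rational numbers here. Any further route constraint that can be checked in polynomial time, such as a ride time limit, can be added.

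### 5.2 Few pricing states

**Theorem 4.** Suppose that $t_{i,n+i}>0$ for every request and that a state list with at most $n^{1+\theta}$ states is given, where $\lambda_n\le\theta\le1/2$. Then the PDPTW and SP1 can be solved deterministically in time
$$O^*\!\left(2^{O(n\theta^{1/3}\log^3(1/\theta))}\right).$$

**Proof.** The graph on the listed states is acyclic. Indeed, a cycle restores the set of requests on board, so it contains the pickup and the delivery of some request $i$. Time increases by at least $t_{i,n+i}$ from the former to the latter, and it never decreases.

If $\theta$ exceeds a small constant, use dynamic programming over pairs consisting of a state and a set of started requests. Otherwise set $k=\lceil\theta^{2/3}\log n\rceil$.

Mark every $k$-th pickup or delivery on each route of an optimal solution. The corresponding states form a set $\mathcal B$ with $|\mathcal B|\le2n/k$. Enumerate all candidates for $\mathcal B$. Because $\log k=O(\theta\log n)$, their number is at most
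$$(ekn^\theta/2)^{2n/k}=2^{O(n\theta^{1/3})}.$$

For a given $\mathcal B$, create one row per request and two rows $\sigma^{\rm in},\sigma^{\rm out}$ for each $\sigma\in\mathcal B$. A *fragment* is a path with between one and $k$ arcs that starts at the source or in $\mathcal B$, ends at the sink or in $\mathcal B$, and enters no pickup node twice. Its column contains:

- the requests whose pickup nodes it enters;
- the row $\sigma^{\rm out}$, if it starts at $\sigma\in\mathcal B$;
- the row $\sigma^{\rm in}$, if it ends at $\sigma\in\mathcal B$.

The column has the cost of the path. Discard empty columns, and keep a cheapest fragment for each set of rows. All fragments can be listed in time $O^*(2^{O(\log^2n)})$.

In a partition, exactly one fragment ends and exactly one starts at each state of $\mathcal B$. Since the graph is acyclic, the fragments join into source–sink paths. Every pickup is entered exactly once, so these paths form a PDPTW solution of the same cost. Conversely, for the correct $\mathcal B$, cutting the optimal routes at their marks gives a partition of no greater cost.

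There are between $n$ and $5n$ rows, and a column has at most $k+2\le2\theta^{2/3}\log n$ rows. Theorem 3 with $\kappa=2\theta^{2/3}$ gives the stated time.

For SP1, add one row that is covered by the fragments starting at the source, and add a singleton column of cost zero for each request. A partition then yields one source–sink path that enters each pickup at most once. The rest of the proof is unchanged. □

Call two requests *partners* if some feasible route serving only these two carries both at the same time.

**Corollary 2.** Suppose that times are integers, that $t_{i,n+i}>0$ for every request, and that pickup and delivery windows have width at most $W$. Suppose also that a vehicle holds at most $q$ requests and that each request has at most $g$ partners. If
$$\log(W+1)+(q-1)\log(g+1)=o(\log n),$$
then the PDPTW and SP1 can be solved in time $O^*(2^{o(n)})$.

**Proof.** Removing requests from a feasible route preserves feasibility. Hence two requests that are on board together in any feasible route are partners. At the pickup or delivery of request $i$, a state is therefore determined by one of $W+1$ times and at most $q-1$ partners of $i$. This gives a state list of size at most $2+2n(W+1)(g+1)^{q-1}=n^{1+o(1)}$. Apply Theorem 4. □

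The horizon and the route lengths are unrestricted in this corollary. It includes all full-truckload instances with positive direct travel times and integer windows of width $n^{o(1)}$.

## 6 Relationship Between the PDPTW and General Set Partitioning

Corollary 1 ignores the structure of the routes, and one might hope that this structure permits longer ones. The next result shows that pairing constraints already reproduce arbitrary columns.

**Theorem 5.** Consider the problem of deciding whether a set partitioning instance with $n$ rows and at most $n^{5/4}$ columns, each of size at most $k\le\log n$, is feasible. In time $2^{o(n)}$ it reduces to PDPTW instances with between $n$ and $3n$ requests. These instances have unit loads, capacity 2, unit travel times, and costs in $\{1,2,3\}$ that satisfy the triangle inequality. No feasible route serves more than $2k+1$ requests.

**Proof.** At most $kn^{0.95}$ rows lie in more than $n^{0.3}$ columns. Enumerate and fix the columns that cover these rows, in $2^{o(n)}$ ways. Every row now lies in at most $n^{0.3}$ columns.

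Color the columns so that two distinct columns receive different colors whenever their sizes differ or some column meets both. Greedy coloring needs $O(k^3n^{0.6})$ colors. Let $m_\gamma$ be the size of the columns of color $\gamma$. Enumerate the numbers $v_\gamma$ of columns of each color in the solution, subject to $\sum_\gamma v_\gamma m_\gamma=n$. There are $2^{o(n)}$ choices. Order the rows within each column.

Create one request per row. For each color $\gamma$ and each $j=0,\ldots,m_\gamma$, create $v_\gamma$ further requests, called *tokens of type* $(\gamma,j)$. The total number $N$ of requests is at most $3n$. Write $u^+$ and $u^-$ for the pickup and delivery of request $u$. With $i,i'$ denoting rows and $u,u'$ denoting tokens, the following arcs are *good*:

1. the arc from the origin to $u^+$, and all arcs $(u^+,i^+)$, if $u$ has type $(\gamma,0)$;
2. $(i^+,u^-)$, if $u$ has type $(\gamma,j)$ and $i$ is row number $j+1$ of a column of color $\gamma$;
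3. $(u^-,u'^+)$, if the types are $(\gamma,j)$ and $(\gamma,j+1)$;
4. $(u^+,i^-)$, if $u$ has type $(\gamma,j)$ with $j\ge1$;
5. $(i^-,i'^+)$, if $i\ne i'$ lie in a common column;
6. all arcs $(i^-,u^-)$, and the arc from $u^-$ to the destination, if $u$ has type $(\gamma,m_\gamma)$.

A depot arc costs 1 if it is good and 2 otherwise. Any other arc costs 2 if it is good and 3 otherwise. These costs satisfy the triangle inequality, and a solution costs $4N$ plus the number of its arcs that are not good. Give every node the window $[0,4k+3]$, which limits a route to $2k+1$ requests.

A column $(i_1,\ldots,i_m)$ of color $\gamma$ can be served on good arcs by visiting
$$u_0^+,\ i_1^+,\ u_0^-,\ u_1^+,\ i_1^-,\ i_2^+,\ u_1^-,\ \ldots,\ u_m^+,\ i_m^-,\ u_m^-,$$
where $u_j$ has type $(\gamma,j)$. The load never exceeds 2. Thus a partition with the enumerated color counts gives a solution of cost $4N$.

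Conversely, consider a feasible route that uses only good arcs. It begins by collecting a token of type $(\gamma,0)$ and a row. Suppose that it has just collected row $i$ and carries only $i$ and a token of type $(\gamma,j)$. By rule 2 it next delivers this token, so $i$ is row number $j+1$ of a column $S_{j+1}$ of color $\gamma$. By rules 3 and 4 it then collects a token of type $(\gamma,j+1)$ and delivers $i$. It either continues by rule 5, which restores the assumed situation, or finishes by rule 6, which requires $j+1=m_\gamma$.

Consecutive rows on the route lie in a common column, which meets both $S_j$ and $S_{j+1}$. The coloring forces $S_j=S_{j+1}$. Hence the rows of the route form one column, and a solution of cost $4N$ yields a partition. □

Consequently, a $2^{o(n)}$ algorithm for routes with $\varepsilon\log n$ requests, for any fixed $0<\varepsilon\le1$, would decide feasibility in time $2^{o(n)}$ for set partitioning with $n^{5/4}$ columns of size at most $(\varepsilon/3)\log n$. To our knowledge, no such algorithm is known. This is a reduction to an open problem and not a lower bound.

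## 7 Conclusions

For integer costs of $o(n)$ bits, we have shown that the PDPTW is solvable in subexponential time when routes serve $o(\log n)$ requests. The same holds when SP2 has $n^{1+o(1)}$ states and direct travel times are positive. In the latter case, passing from SP2 to SP1, and from there to the integer optimum, costs only a factor $2^{o(n)}$. The underlying set partitioning algorithms extend the subexponential range from columns of size $o(\sqrt{\log n})$ to columns of size $o(\log n)$. They also improve on the base 2 for polynomially many columns per row.

These are asymptotic results, and we do not propose the algorithms for practical use. We have not improved the $3^n$ bound for the unrestricted PDPTW. Theorem 5 shows that subexponential time for that problem would first require subexponential time for set partitioning with $n^{5/4}$ columns of logarithmic size.
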